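\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{{\hfill $\Box$}\medskip}


\begin{document}

\title{When does a parabolic switching system have\\ a critical length of switching intervals?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Can the stability of a switched partial differential equation be decided from switching laws with short intervals only? For matrices it can: Protasov and Kamalov attached to every Hurwitz matrix a critical length beyond which its switching intervals do not matter. We show that in a Hilbert space the answer is governed by the M\"untz condition. Consider families of generators that are uniformly exponentially stable under arbitrary switching and satisfy a common energy inequality $(Ax,x)\le -(Lx,x)+\omega|x|^2$, where $L>0$ has discrete spectrum~$\{\lambda_k\}$. All such families have finite critical lengths if and only if $\sum 1/\lambda_k<\infty$. For $\omega=0$, an absolute constant times this sum is a critical length, and no number smaller than the sum without its first term serves for all the families. The bound does not depend on the dimension, and the generators need not commute or be self-adjoint. In particular, stable uniformly parabolic Dirichlet problems on a segment with switched bounded measurable coefficients have critical lengths, while the heat equation in a square has none.
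\end{abstract}

\section{Introduction}

We study linear systems $\dot x(t)=A(t)x(t)$ in a real separable Hilbert space~$H$, of finite or infinite dimension, with inner product $(\cdot,\cdot)$ and norm~$|\cdot|$. The function $A(\cdot)$ is piecewise constant. Its values, called {\em modes}, generate strongly continuous semigroups. A {\em regime} is a nonempty set~$\cA$ of modes. While a regime is in force, its modes may alternate in any order and at any speed. Thus a one-element regime is an autonomous equation, and a larger one is an equation with uncertain time-dependent coefficients. The system passes from one regime to another, and the time between two such passages is a {\em switching interval}. Each regime has a lower bound $m>0$ (the dwell time) and an upper bound $M\le+\infty$ for the lengths of its intervals. By stability we always mean uniform exponential stability.

There is a large literature on stability under such restrictions; see~\cite{GC}, \cite{L} for matrices and \cite{BFP}, \cite{H} for infinite dimensions. Protasov and Kamalov~\cite{PK}, continuing \cite{KP}, \cite{PK0}, found that long switching intervals are redundant. Every Hurwitz matrix~$A$ has a {\em critical length} $T_{cut}(A)$: a system that is stable with the upper bounds $M=m+T_{cut}$ is stable without upper bounds. The number $T_{cut}(A)$ is the time at which a trajectory of~$A$ moves inside its own symmetrized convex hull. It is finite because a finite-dimensional convex set has a relative interior, and in~\cite{PK} it is computed numerically, one matrix at a time. This does not apply to a partial differential equation, and it does not tell whether the critical lengths of its discretizations stay bounded. So the following problem arises: {\em which regimes have a critical length, and what determines its size?}

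We solve it for the classes of regimes defined by an energy inequality of parabolic type. Let $L$ be a self-adjoint operator with an orthonormal eigenbasis $\{\varphi_k\}$ and eigenvalues $0<\lambda_1\le\lambda_2\le\ldots$, which tend to infinity if $\dim H=\infty$. Write $L[x]=\sum_k\lambda_k(x,\varphi_k)^2\in[0,+\infty]$ and $\tr L^{-1}=\sum_k1/\lambda_k$. We assume that, for some $\omega\ge0$,
\begin{equation}\label{eq.energy}
(Ax,x)\ \le\ -L[x]+\omega|x|^2,\qquad A\in\cA,\quad x\in D(A).
\end{equation}
Our main result is that {\em all stable regimes satisfying~{\rm(\ref{eq.energy})} have critical lengths if and only if $\tr L^{-1}<\infty$} (Theorem~\ref{th.muntz}). The substantial part is the explicit upper bound of Theorem~\ref{th.main}. For $\omega=0$ it reads
$$
T_{cut}(\cA)\ \le\ C\,\sum_{k}\frac1{\lambda_k}
$$
with an absolute constant~$C$, and it is sharp up to this constant and the first term of the sum. Nothing is required of the skew-symmetric parts of the modes, and the set~$\cA$ need not be compact. The constant we obtain is very large, so the theorem does not replace the algorithm of~\cite{PK} for a given small matrix.

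For one self-adjoint mode, the outputs $(x(t),v)$ are Dirichlet series $\sum c_ke^{-\lambda_kt}$. In that case the role of the sum $\sum1/\lambda_k$ is well known from the theory of M\"untz spaces \cite{BE}, \cite{CE}, \cite{S}. Inequalities for exponential sums with complex exponents, in terms of the number of summands, are in \cite{E}, \cite{Z}. Under switching, the outputs are not exponential sums, and the spectra of the modes do not control~$T_{cut}$ (Remark~\ref{r.common}). For noncommuting matrices there are uniform bounds on long products \cite{Bo}, \cite{Br}, \cite{CS}, but they depend on the dimension. We know of no earlier dimension-free bound on critical lengths for noncommuting families.

The proof has two steps. We take any norm that does not increase along trajectories and join it to the Hilbert norm by a chain of intermediate norms. First we show that the transit times through the links of this chain have a sum controlled by $\tr L^{-1}$. Then we show that the transit time through the whole chain exceeds this sum by at most a constant factor, however long the chain is. We begin by extending the notion of a cut tail point to regimes.

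\section{Cut tail points of a regime}

For a regime $\cA$ and $t\ge0$, let $\cU(t)$ be the set of all products $e^{t_nA_n}\cdots e^{t_1A_1}$ with $A_i\in\cA$, $t_i\ge0$, $\sum t_i=t$. Clearly, $\cU(t+s)=\cU(t)\,\cU(s)$. The regime is {\em stable} if there are $\mu\ge1$ and $\alpha>0$ such that
\begin{equation}\label{eq.stable}
|Ux|\ \le\ \mu\,e^{-\alpha t}|x|,\qquad t\ge 0,\quad U\in\cU(t),\quad x\in H.
\end{equation}
Let $G_x(T)$ be the closed convex hull of the points $\pm Ux$, where $U\in\cU(t)$ and $t\le T$. The same hull over all $t\ge0$ is denoted by~$G_x$. For a stable regime it is bounded. Every $U\in\cU(t)$ maps $G_x$ into itself; hence $G_y\subset G_x$ for all $y\in G_x$.

\begin{defn}\label{d.cut}
A number $T>0$ is a {\em cut tail point} of a stable regime~$\cA$ if there is $q\in(0,1)$ such that $Ux\in qG_x$ for all $x\in H$ and $U\in\cU(T)$. The infimum of these numbers is $T_{cut}(\cA)$; it equals $+\infty$ if there are none.
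\end{defn}

For one matrix this agrees with the definition in~\cite{PK}, where $e^{TA}x$ must lie in the relative interior of~$G_x$. Indeed, that interior is the union of the sets $qG_x$, $q<1$. If $x$ is annihilated only by multiples of the minimal polynomial of~$A$, then $e^{TA}x\in qG_x$ implies the corresponding inclusion for the matrices themselves, so the same $q$ serves for all vectors.

\begin{prop}\label{p.basic}
Let $T$ be a cut tail point. Then $Ux\in q^{\lfloor t/T\rfloor}G_x$ for all $U\in\cU(t)$, and $G_x=G_x(T)$.
\end{prop}
{\tt Proof.} If $y\in G_x$, then $\cU(T)y\subset qG_y\subset qG_x$. Iterating gives the first claim. Fix $v\in H$, and let $h$ and $h_T$ be the suprema of $(\cdot,v)$ over $G_x$ and $G_x(T)$. Then $0\le h_T\le h<\infty$ and $h\le\max\{h_T,qh\}$. So $h=h_T$, and the two closed convex sets coincide.
\eop

In particular, every number larger than $T$ is a cut tail point with the same~$q$.

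\begin{thm}\label{th.main}
Let a regime $\cA$ satisfy {\rm(\ref{eq.energy})} and {\rm(\ref{eq.stable})}, and let $\tr L^{-1}<\infty$. Then
\begin{equation}\label{eq.main}
T\ =\ \kappa\,\tr L^{-1},\qquad\mbox{where}\quad \kappa\ =\ C\,\Bigl(1+\frac\omega\alpha\Bigr)\ln(2\mu),
\end{equation}
is a cut tail point of~$\cA$ with $q=1/2$. Here $C$ is an absolute constant; one can take $C=4\cdot10^7$.
\end{thm}

The proof occupies Sections~4 and~5. If $\omega=0$, then (\ref{eq.stable}) follows from (\ref{eq.energy}) with $\mu=1$ and $\alpha=\lambda_1$, and so $T_{cut}(\cA)\le C\tr L^{-1}$.

\begin{cor}\label{c.peak}
Under the assumptions of Theorem~\ref{th.main}, let $f$ be a continuous seminorm on~$H$. The supremum of $f(x(t))$ over all trajectories from a given point and all $t\ge0$ equals the supremum over $t\le T$. If $f$ does not increase along trajectories, then $f(x(T))\le\frac12f(x(0))$ for each of them.
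\end{cor}

Indeed, the supremum of $f$ over a set equals its supremum over the closed symmetrized convex hull. Thus the worst transient of any output, from any initial state, is over by time~$T$.

\section{Removing the upper bounds on switching intervals}

A {\em system} consists of regimes $\cA_1,\ldots,\cA_N$, $N\ge2$, and numbers $0<m_i<M_i\le+\infty$. An admissible switching law divides $[0,+\infty)$ into consecutive intervals and assigns different indices~$i$ to adjacent ones. An interval with index~$i$ has length between $m_i$ and~$M_i$, and on it $A(\cdot)$ is any piecewise constant function with values in~$\cA_i$. The system is {\em stable} if $|x(t)|\le c\,e^{-\gamma t}|x(0)|$ for all admissible laws, with some fixed $c,\gamma>0$.

\begin{defn}\label{d.crit}
A number $T>0$ is a {\em critical length} of a regime $\cA$ if, in every system with $\cA_1=\cA$, stability for $M_1=m_1+T$ implies stability for $M_1=+\infty$, the other data being unchanged.
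\end{defn}

The next theorem extends the stability theorem of~\cite{PK}. The convexity idea is taken from there; we apply it directly to products instead of Lyapunov multinorms.

\begin{thm}\label{th.remove}
Every cut tail point of a stable regime is a critical length.
\end{thm}
{\tt Proof.} Let $T$ be a cut tail point of $\cA_1$. Put $m=m_1$, $M=m+T$, and let $\mathcal V$ be the union of the sets $\cU(s)$ of this regime over $s\in[m,M]$. Suppose the system with $M_1=M$ is stable with constants $c,\gamma$.

Take $s\ge m$ and $U\in\cU(s)$. Write $U=U''U'$ with $U'\in\cU(m)$, $U''\in\cU(s-m)$, and apply Proposition~\ref{p.basic} to the point $U'y$. For every continuous seminorm~$f$ and every $y\in H$ we get
\begin{equation}\label{eq.replace}
f(Uy)\ \le\ q^{\,n(s)}\sup_{V\in\mathcal V}f(Vy),\qquad n(s)=\lfloor(s-m)/T\rfloor .
\end{equation}

Now consider a trajectory of the system with $M_1=+\infty$ on a segment $[0,t]$. Write $t=t'+s_1+\cdots+s_p+t''$. Here $t'$ is the time spent in the other regimes, the $s_k$ are the lengths of the completed intervals of~$\cA_1$, and $t''\ge0$ is the time spent in an unfinished interval of~$\cA_1$. Use~(\ref{eq.replace}) to replace the factors of the completed intervals, one at a time, by elements of~$\mathcal V$. Each resulting product, without its unfinished factor from~$\cA_1$, is admissible for $M_1=M$ and has duration at least $t'+pm$. Therefore
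$$
|x(t)|\ \le\ \mu e^{-\alpha t''}\cdot q^{\,\sum n(s_k)}\cdot c\,e^{-\gamma(t'+pm)}\,|x(0)|.
$$
Since $s_k\le(n(s_k)+1)M$, the right-hand side is at most $c\mu\, e^{-\delta t}|x(0)|$, where $\delta=\min\{\alpha,\ \gamma m/M,\ |\ln q|/M\}$.
\eop

If all regimes of a system satisfy the assumptions of Theorem~\ref{th.main}, each with its own $L,\omega,\mu,\alpha$, then the upper bounds can be removed one after another. Such a system is stable without upper bounds exactly when it is stable with $M_i=m_i+T_i$, where $T_i$ is given by~(\ref{eq.main}).

\section{Bounding the transit times by the trace}

In this section and the next, the assumptions of Theorem~\ref{th.main} are in force. Put
$$
Q\ =\ 2\mu,\qquad \Theta\ =\ \Bigl(1+\frac\omega\alpha\Bigr)\,(\ln Q)\,\tr L^{-1}.
$$
Following Rota and Strang~\cite{RS}, define $|x|_*=\sup\{e^{\alpha t}|Ux|:\ t\ge0,\ U\in\cU(t)\}$. Then
$$
|x|\le|x|_*\le\mu|x|,\qquad |Ux|_*\le e^{-\alpha t}|x|_*\quad\mbox{for }U\in\cU(t).
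$$
Fix an arbitrary norm $\|\cdot\|$ that is equivalent to $|\cdot|$ and does not increase along trajectories. Our aim is to show that it is halved in time $C\Theta$, whatever the constants of equivalence are. After multiplying it by a number, we may assume that $|x|_*\le\|x\|\le Q^n|x|_*$ for some integer $n\ge1$.

We use the $J$- and $K$-functionals of interpolation theory~\cite{BL}. For $j=0,\ldots,n$, let
$$
J_j(x)=\max\bigl\{\|x\|,\ Q^j|x|_*\bigr\},\qquad K_j(x)=\min_{a+b=x}\bigl(\|a\|+Q^j|b|_*\bigr).
$$
The minimum exists, since it is that of a continuous convex coercive function on a Hilbert space. All these norms are nonincreasing along trajectories. Moreover, $K_j\le\|\cdot\|\le J_i$ for all $i,j$, and $J_0=K_n=\|\cdot\|$. For $0\le i<j\le n$, set
$$
k_{ij}(t)\ =\ \sup\bigl\{K_j(Ux):\ J_i(x)\le1,\ U\in\cU(t)\bigr\}.
$$
This function is nonincreasing and does not exceed~$1$. Informally, it is the part of a vector that starts beyond the scale $Q^{-i}$ and has not passed the scale $Q^{-j}$ by time~$t$. We have to estimate $k_{0n}(t)$, the supremum of the operator norms $\|U\|$ over $U\in\cU(t)$.

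The energy inequality enters through the following lemma. Metric projections onto invariant convex sets are a familiar tool in semigroup theory, see~\cite{O}.

\begin{lem}\label{l.dist}
Let $\cB$ be a nonempty closed convex set that is mapped into itself by all $e^{tA}$, $A\in\cA$, $t\ge0$. Let $x(\cdot)$ be a trajectory, let $a(t)$ be the point of $\cB$ nearest to $x(t)$ in the norm~$|\cdot|$, and put $b(t)=x(t)-a(t)$. If $L[b(t)]\ge\eta|b(t)|^2$ for all $t\in[0,\tau]$, then $|b(\tau)|\le e^{(\omega-\eta)\tau}|b(0)|$.
\end{lem}
{\tt Proof.} For $y\in D(A)$ and $h>0$, integration of~(\ref{eq.energy}) gives
\begin{equation}\label{eq.int}
|e^{hA}y|^2+2\int_0^hL[e^{sA}y]\,ds\ \le\ |y|^2+2\omega\int_0^h|e^{sA}y|^2\,ds .
\end{equation}
The form $L[\cdot]$ is lower semicontinuous on~$H$. By density and Fatou's lemma, (\ref{eq.int}) holds for all $y\in H$.

Fix $t<\tau$, and let $A$ be the mode acting just after~$t$. For small $h>0$ we have $x(t+h)-e^{hA}b(t)=e^{hA}a(t)\in\cB$, so $|b(t+h)|\le|e^{hA}b(t)|$. Also,
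$$
\liminf_{s\to0+}L[e^{sA}b(t)]\ \ge\ L[b(t)]\ \ge\ \eta|b(t)|^2 .
$$
By~(\ref{eq.int}) with $y=b(t)$, the upper right derivative of the continuous function $|b(\cdot)|^2$ at~$t$ is at most $2(\omega-\eta)|b(t)|^2$. This holds for every $t<\tau$, and the claim follows.
\eop

\begin{prop}\label{p.trace}
There are positive numbers $w_1,\ldots,w_n$ such that
$$
k_{j-1,j}(t)\le(w_j/t)^{16}\quad\mbox{for all }t>0,\qquad\qquad\sum_{j=1}^nw_j\ \le\ 1.2\cdot10^5\,\Theta .
$$
\end{prop}
{\tt Proof.} Fix an integer $r\ge1$ and put $\varepsilon=2^{-r}$, $Z=Q^2/\varepsilon$. Let $\tau_{jr}$ be the supremum of all $t>0$ with $k_{j-1,j}(t)>\varepsilon$, or zero if there are no such~$t$. We first prove that
\begin{equation}\label{eq.tau}
\sum_{j=1}^n\tau_{jr}\ \le\ (r+2)(4r+11)\,\Theta .
\end{equation}
Only the indices $j$ with $\tau_{jr}>0$ need to be considered. For each of them take any $t_j\in(0,\tau_{jr})$. There is a trajectory with $J_{j-1}(x(0))\le1$ and $K_j(x(t_j))>\varepsilon$. For $t\in[0,t_j]$ it satisfies
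\begin{equation}\label{eq.traj}
\|x(t)\|\le1,\qquad|x(t)|\le|x(t)|_*\le Q^{1-j}e^{-\alpha t},\qquad K_j(x(t))>\varepsilon .
\end{equation}
Since $K_j\le Q^j|\cdot|_*$, we get $\alpha t_j\le\ln(Q/\varepsilon)\le\ln Z$.

\smallskip
{\em Step 1. A vector of small energy.} Use the notation of Lemma~\ref{l.dist} for the ball $\cB=\{a:\|a\|\le\varepsilon/2\}$. By~(\ref{eq.traj}), $\varepsilon<\varepsilon/2+Q^j\mu|b(t)|$, that is,
\begin{equation}\label{eq.b}
|b(t)|\ >\ \varepsilon\,Q^{-j-1},\qquad t\in[0,t_j].
\end{equation}
On the other hand, $|b(0)|\le|x(0)|\le Q^{1-j}$. Hence $|b(t_j)|>|b(0)|/Z$, and the conclusion of Lemma~\ref{l.dist} fails for $\tau=t_j$, $\eta=\omega+(\ln Z)/t_j$. So there is a moment $t\in[0,t_j]$ at which the unit vector $e_j=b(t)/|b(t)|$ satisfies $L[e_j]<\eta$. Then
$$
t_jL[e_j]\ \le\ \omega t_j+\ln Z\ \le\ (1+\omega/\alpha)\ln Z .
$$
By the Cauchy--Schwarz inequality, $1\le L[e_j]\,(L^{-1}e_j,e_j)$. Since $Q\ge2$, we have $Z\le Q^{r+2}$. Consequently,
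\begin{equation}\label{eq.tj}
t_j\ \le\ (r+2)\Bigl(1+\frac\omega\alpha\Bigr)(\ln Q)\,(L^{-1}e_j,e_j).
\end{equation}

{\em Step 2. These vectors are almost orthogonal.} Let $x,a,b$ be the values of $x(\cdot),a(\cdot),b(\cdot)$ at the moment chosen in Step~1. We have $\|b\|\le\|x\|+\|a\|\le2$, so by~(\ref{eq.b})
$$
\|e_j\|\ \le\ 2\,\varepsilon^{-1}Q^{j+1}.
$$
Since $a$ is the nearest point of~$\cB$, every $y\in\cB$ satisfies $(y,e_j)\le(a,e_j)=(x,e_j)-|b|\le Q^{1-j}$. Thus
$$
|(y,e_j)|\ \le\ 2\,\varepsilon^{-1}Q^{1-j}\,\|y\|,\qquad y\in H .
$$
Taking $y=e_i$ with $i<j$, we obtain
$$
|(e_i,e_j)|\ \le\ 2^{2r+2}\,Q^{2-(j-i)}\ \le\ Q^{\,2r+4-(j-i)} .
$$
In each row of the Gram matrix of the $e_j$, at most $4r+9$ entries have $|i-j|\le2r+4$, and their moduli are at most~$1$. The moduli of the other entries add up to at most~$2$. The matrix is symmetric, so its spectral norm is at most $4r+11$. Equivalently, $\sum_j(y,e_j)^2\le(4r+11)|y|^2$ for all $y\in H$. Therefore
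$$
\sum_j(L^{-1}e_j,e_j)\ =\ \sum_k\frac1{\lambda_k}\sum_j(\varphi_k,e_j)^2\ \le\ (4r+11)\tr L^{-1}.
$$
Summing~(\ref{eq.tj}) over $j$ and letting $t_j\to\tau_{jr}$ proves~(\ref{eq.tau}).

\smallskip
{\em Step 3. Summation over $r$.} Put $w_j=\Theta/n+\sum_{r\ge1}2^{(1-r)/16}\tau_{jr}$. If $k_{j-1,j}(t)>0$, choose $r\ge1$ with $2^{-r}<k_{j-1,j}(t)\le2^{1-r}$. Then $t\le\tau_{jr}$, and hence $(w_j/t)^{16}\ge2^{1-r}\ge k_{j-1,j}(t)$. Finally, with $z=2^{-1/16}$,
$$
\sum_{r\ge1}z^{r-1}(r+2)(4r+11)\ =\ \frac{4z(1+z)}{(1-z)^3}+\frac{27z}{(1-z)^2}+\frac{45}{1-z}\ <\ 1.15\cdot10^5 .
$$
Together with~(\ref{eq.tau}) this gives the bound on $\sum w_j$.
\eop

\section{Adding up the transit times}

We now pass from the unit segments $[j-1,j]$ to the segment $[0,n]$. Joining two segments costs a constant factor, and the number of segments is not bounded. So the segments must be joined in a suitable order. The first lemma uses the telescoping decomposition from the proof of the fundamental lemma of interpolation theory~\cite{BL}.

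\begin{lem}\label{l.three}
Let $i<j<l$, $f=k_{ij}$ and $g=k_{jl}$. For all $s,s'\ge0$ and $u>0$,
$$
k_{il}(s+s'+3u)\ \le\ f(s+2u)\,+\,2f(s+u)\,g(s'+u)\,+\,2g(s'+2u).
$$
\end{lem}
{\tt Proof.} Let $J_i(x)\le1$ and $U\in\cU(s+s'+3u)$. Write $U=U_3U_2U_1$, where $U_1\in\cU(s+u)$, $U_2\in\cU(u)$, $U_3\in\cU(s'+u)$. There are decompositions $U_1x=a+b$ and $U_2U_1x=a'+b'$ with
$$
\|a\|+Q^j|b|_*\le f(s+u),\qquad\|a'\|+Q^j|b'|_*\le f(s+2u).
$$
Put $y=U_2a-a'=b'-U_2b$. The first expression bounds $\|y\|$ and the second bounds~$|y|_*$; together they give $J_j(y)\le2f(s+u)$. Also $\|b\|\le\|U_1x\|+\|a\|\le2$ and $Q^j|b|_*\le1$, so $J_j(b)\le2$. Now
$$
Ux\ =\ U_3a'\,+\,U_3y\,+\,U_3U_2b .
$$
Apply the norm $K_l$. The first term contributes at most $\|a'\|$, the second at most $g(s'+u)J_j(y)$, and the third at most $g(s'+2u)J_j(b)$.
\eop

We say that a segment $[i,j]$ has {\em delay $s$ and spread $w$} if $k_{ij}(s+t)\le(w/t)^{16}$ for all $t>0$. This remains true when $s$ or $w$ is increased.

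\begin{lem}\label{l.merge}
If $[i,j]$ and $[j,l]$ have delays $s$, $s'$ and the same spread $w>0$, then $[i,l]$ has delay $s+s'+6w$ and spread $\frac53w$.
\end{lem}
{\tt Proof.} Given $t>0$, define $u$ by $3u=6w+t$. Then $w/u\le1/2$. By Lemma~\ref{l.three} and the inequality $5<(10/9)^{16}$,
$$
k_{il}(s+s'+3u)\ \le\ 3\Bigl(\frac w{2u}\Bigr)^{16}+2\Bigl(\frac wu\Bigr)^{32}\ \le\ 5\Bigl(\frac w{2u}\Bigr)^{16}\ \le\ \Bigl(\frac{5w}{9u}\Bigr)^{16}\ \le\ \Bigl(\frac{5w}{3t}\Bigr)^{16}.
$$
\eop

The point is that $5/3<2$: when segments are joined in pairs, their number falls faster than their spread grows.

\begin{prop}\label{p.sum}
Let each segment $[j-1,j]$ have delay $0$ and spread $w_j>0$, and let $W=\sum_{j=1}^n w_j$. Then $k_{0n}(290\,W)\le2^{-16}$.
\end{prop}
{\tt Proof.} For $n=1$ this is clear, so let $n\ge2$. We join the segments in rounds $r=0,1,\ldots$, starting from the partition of $[0,n]$ into unit segments. Put $\rho_r=(5/3)^r\min_jw_j$. At the start of round~$r$, call a segment of the current partition {\em waiting} if it is a unit segment with $w_j>\rho_r$, and {\em ready} otherwise. In every maximal run of consecutive ready segments, join neighbours in pairs, leaving at most one segment unpaired.

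By induction and Lemma~\ref{l.merge}, each segment that is ready in round~$r$ has spread~$\rho_r$. Its delay is the total cost of the joins that formed it, where a join made in round~$p$ costs~$6\rho_p$.

Let $E_r+1$ be the number of segments at the start of round~$r$, and let $B_r=\#\{j:w_j>\rho_r\}$ be the number of waiting ones. The $E_r+1-B_r$ ready segments form at most $B_r+1$ runs. So at least $E_r/2-B_r$ joins are made, and
$$
E_{r+1}\ \le\ \tfrac12E_r+B_r .
$$
For large $r$ we have $B_r=0$; hence the integers $E_r$ eventually vanish and the sum $S=\sum_r\rho_rE_r$ is finite. Note that $\rho_0E_0\le W$ and
$$
\sum_r\rho_rB_r\ =\ \sum_j\ \sum_{r:\,\rho_r<w_j}\rho_r\ \le\ \tfrac52\,W .
$$
It follows that $S\le W+\frac53\bigl(\frac12S+\frac52W\bigr)$, that is, $S\le31W$.

At most $E_r$ joins are made in round~$r$, so the delay of $[0,n]$ is at most $6S\le186W$. If the last join is made in round~$r$, then $E_r\ge1$, and the spread of $[0,n]$ is $\frac53\rho_r\le\frac53S\le52W$. Thus $k_{0n}(186W+104W)\le2^{-16}$.
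\eop

{\tt Proof of Theorem~\ref{th.main}.} We have $T=C\Theta$ and $290\cdot1.2\cdot10^5<C$. By Propositions~\ref{p.trace} and~\ref{p.sum},
$$
\|Ux\|\ \le\ \tfrac12\|x\|,\qquad U\in\cU(T),\quad x\in H,
$$
for every equivalent norm that does not increase along trajectories. Given $v\in H$ and $\delta>0$, one such norm is
$$
\|x\|\ =\ \sup\bigl\{|(Vx,v)|:\ t\ge0,\ V\in\cU(t)\bigr\}\,+\,\delta|x|_* .
$$
Its first term equals $\sup_{y\in G_x}(y,v)$. Letting $\delta\to0$, we get $(Ux,v)\le\frac12\sup_{y\in G_x}(y,v)$. Since $v$ is arbitrary, the separation theorem gives $Ux\in\frac12G_x$.
\eop

At the price of a constant factor, the time $T$ can be made arbitrarily small. The following is an analogue, for switching systems, of the Chebyshev-type inequality for nondense M\"untz spaces~\cite{BE}.

\begin{cor}\label{c.cheb}
Under the assumptions of Theorem~\ref{th.main}, for all $x\in H$ and $\beta\ge0$,
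$$
G_x\ \subset\ \prod_k\Bigl(1+\frac\beta{\lambda_k}\Bigr)^{\kappa}\ G_x\bigl(T(\beta)\bigr),\qquad\mbox{where}\quad T(\beta)=\kappa\sum_k\frac1{\lambda_k+\beta}.
$$
\end{cor}
{\tt Proof.} The regime $\cA-\beta I$ satisfies the assumptions of Theorem~\ref{th.main} with $L+\beta I$ in place of~$L$ and the same $\omega,\mu,\alpha$. Fix $v\in H$ and put
$$
F(\beta)=\sup\{e^{-\beta t}|(Ux,v)|:\ t\ge0,\ U\in\cU(t)\}.
$$
By Corollary~\ref{c.peak}, the supremum may be taken over $t\le T(\beta)$. Hence $F(\beta)\le e^{hT(\beta)}F(\beta+h)$ for all $\beta,h\ge0$. Passing to the limit in Riemann sums, we get $F(0)\le F(\beta)\exp\int_0^\beta T(s)\,ds$, and the exponential is the product in the statement. It remains to note that $F(0)$ is the supremum of $(\cdot,v)$ over $G_x$, while $F(\beta)$ is at most its supremum over $G_x(T(\beta))$.
\eop

\section{Necessity of the M\"untz condition}

The lower bounds come from one exponential polynomial with a late maximum. It is the density of a sum of independent exponential random variables. The estimate of its maximum point may well be known; we include the short proof.

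\begin{lem}\label{l.mode}
Let $0<\nu_1\le\cdots\le\nu_n$, $n\ge2$, and let $p$ be the convolution of the functions $\nu_ke^{-\nu_kt}$ on the half-line $t\ge0$. Then $p\ge0$, $p(0)=0$, and every point $t_*$ of the global maximum of~$p$ satisfies $t_*\ge\sum_{k=2}^n1/\nu_k$.
\end{lem}
{\tt Proof.} The first two claims are clear. Let $p_k$ be the convolution of $p$ with $\nu_ke^{-\nu_kt}$, so that $p_k'=\nu_k(p-p_k)$. Differentiating the Laplace transform $\prod\nu_k/(z+\nu_k)$ of~$p$, we find $t\,p(t)=\sum_kp_k(t)/\nu_k$. Hence $p+tp'=\sum_k(p-p_k)$.

The numbers $d_k=1-p_k(t_*)/p(t_*)$ are nonnegative, since $p_k\le\max p$. Their sum is~$1$, since $p'(t_*)=0$. Therefore $t_*=\sum_k(1-d_k)/\nu_k\ge\sum_k1/\nu_k-1/\nu_1$.
\eop

\begin{thm}\label{th.self}
Let $A$ be a negative definite self-adjoint operator with compact inverse, and let $-\nu_1>-\nu_2>\ldots$ be its distinct eigenvalues. Then
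\begin{equation}\label{eq.two}
\sum_{k\ge2}\frac1{\nu_k}\ \le\ T_{cut}(A)\ \le\ C\sum_{k\ge1}\frac1{\nu_k}.
\end{equation}
Moreover, if $0<m<M<\sum_{k\ge2}1/\nu_k$, then there is a stable mode~$B$, with $B-A$ bounded, that has the following property. The system with the regimes $\{A\}$ and $\{B\}$ is stable when all switching intervals have lengths in $[m,M]$, but it has an exponentially growing trajectory when the upper bound for~$A$ is removed.
\end{thm}
{\tt Proof.} For a given $x$, the closed span of its projections onto the eigenspaces is invariant, and the restriction of $A$ to it has simple spectrum. Theorem~\ref{th.main}, applied there with $L=-A$ and $\omega=0$, gives the upper bound in~(\ref{eq.two}).

Take unit eigenvectors $\psi_1,\ldots,\psi_n$ for $-\nu_1,\ldots,-\nu_n$, $n\ge2$, and let $X$ be their span. The function from Lemma~\ref{l.mode} has the form $p(t)=\sum c_ke^{-\nu_kt}$. So $p(t)=(e^{tA}u,v)$ with $u=\sum\psi_k$ and $v=\sum c_k\psi_k$. If $T$ is a cut tail point, then by Proposition~\ref{p.basic} the maximum of $p$ is attained on $[0,T]$. Hence $T\ge\sum_{k=2}^n1/\nu_k$ for every~$n$, which is the lower bound.

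To construct $B$, choose $n$ with $M<\sum_{k=2}^n1/\nu_k$. By Lemma~\ref{l.mode} we can multiply $v$, and with it~$p$, by a positive number so that
$$
\theta\ :=\ \max_{[0,M]}p\ <\ 1\ <\ p(t_*).
$$
Let $P$ be the orthogonal projection onto~$X$. Put $A_0=A(I-P)$ and $Rx=(x,v)u$. Then $R^2=p(0)R=0$ and $e^{sA_0}R=Re^{sA_0}=R$. For $\beta\ge1/m$ define
$$
B=A_0-\beta I+\frac{e^{\beta m}}m\,R,\qquad\mbox{so that}\qquad e^{sB}=e^{-\beta s}e^{sA_0}+\frac sm\,e^{-\beta(s-m)}R .
$$
The mode $B$ is stable, and $B-A$ is bounded. For $s\ge m$ the coefficient of~$R$ in $e^{sB}$ is at most~$1$.

Choose $\delta>0$ with $\theta'=\theta+\delta|u|<1$, and consider the equivalent norm $f(x)=|(x,v)|+\delta|x|$. For $s,t\in[m,M]$ and all large~$\beta$,
$$
f(e^{tA}e^{sB}x)\ \le\ \theta'\,|(x,v)|+(|v|+\delta)e^{-\beta m}|x|\ \le\ \theta'f(x).
$$
Each such pair of intervals lasts at most $2M$, and the factors left over at the two ends of a product are uniformly bounded. So the restricted system is stable.

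On the other hand, as $\beta\to\infty$, the restriction of $e^{t_*A}e^{mB}$ to the finite-dimensional invariant subspace $X$ tends to $e^{t_*A}R$, which has the eigenvalue $p(t_*)>1$. For large $\beta$ the spectral radius of this restriction exceeds~$1$. The periodic law that uses $B$ for time~$m$ and $A$ for time $t_*>M$ then has an exponentially growing trajectory.
\eop

\begin{thm}\label{th.muntz}
For a positive definite self-adjoint operator $L$ with compact inverse, the following are equivalent:

{\rm(a)} $\sum_k1/\lambda_k<\infty$;

{\rm(b)} every stable regime satisfying {\rm(\ref{eq.energy})} with some $\omega$ has a cut tail point;

{\rm(c)} every such regime has a critical length.

\noindent For the regimes satisfying {\rm(\ref{eq.energy})} with $\omega=0$, the number $C\sum_{k\ge1}1/\lambda_k$, if finite, is a common critical length, and no number smaller than $\sum_{k\ge2}1/\lambda_k$ is.
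\end{thm}
{\tt Proof.} Theorems~\ref{th.main} and~\ref{th.remove} give (a)$\Rightarrow$(b)$\Rightarrow$(c) and the upper bound. Now let $0<T<\sum_{k\ge2}1/\lambda_k$. Define $A\varphi_k=-\nu_k\varphi_k$, where $\nu_k=(1+\delta-\delta/k)\lambda_k$ and $\delta>0$. The numbers $\nu_k$ strictly increase, and $A$ satisfies~(\ref{eq.energy}) with $\omega=0$. For small $\delta$ and $m$ we have $m+T<\sum_{k\ge2}1/\nu_k$. By Theorem~\ref{th.self}, $T$ is not a critical length of~$\{A\}$. If (a) fails, then one fixed $\delta$ serves for all~$T$, so (c) fails.
\eop

\begin{rem}\label{r.common}
{\em The operator $L$ must be common to all modes; their spectra alone give no dimension-free bound. Let $e_1,\ldots,e_d$ be the standard basis of $\mathbb R^d$. For $j=1,\ldots,d-1$ put
$$
A_je_j=-e_j+e_{j+1},\qquad A_je_{j+1}=-e_{j+1},\qquad A_je_i=-d\,e_i\quad(i\ne j,j+1).
$$
All these modes satisfy $(A_jx,x)\le-\frac12|x|^2$, and for each of them the reciprocals of the moduli of the eigenvalues add up to less than~$3$. Start from $e_1$. Using $A_1,\ldots,A_{d-1}$ in turn, each for unit time, we reach a point whose last coordinate is $e^{-(d-1)}$. For any law on $[0,T]$ that uses $A_j$ for total time~$t_j$, the coordinates are nonnegative and $\max x_{j+1}\le t_j\max x_j$. So the last coordinate is at most $\prod t_j\le(T/(d-1))^{d-1}$. By Proposition~\ref{p.basic}, $T_{cut}(\{A_1,\ldots,A_{d-1}\})\ge(d-1)/e$.}
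\end{rem}

\begin{rem}\label{r.factors}
{\em The factor $1+\omega/\alpha$ in~(\ref{eq.main}) cannot be dropped. A diagonal $d\times d$ matrix with distinct entries in $[-2\alpha,-\alpha]$ satisfies the assumptions with $L=I$, $\omega=1$, $\mu=1$, and has $T_{cut}\ge(d-1)/(2\alpha)$ by~(\ref{eq.two}). We do not know whether the factor $\ln(2\mu)$ is needed, and we have not tried to optimize~$C$.}
\end{rem}

\section{Applications and examples}

\noindent\textbf{Example 1. Parabolic equations on a segment.} Consider
$$
u_t\ =\ (a\,u_\xi)_\xi+b\,u_\xi+c\,u,\qquad\xi\in(0,\ell),\qquad u(t,0)=u(t,\ell)=0,
$$
in $H=L^2(0,\ell)$. A mode is given by bounded measurable functions $a,b,c$ of~$\xi$; its generator is defined by the usual form on $H^1_0(0,\ell)$. Let a regime be any set of modes with $a\ge a_0>0$, $|b|\le b_0$, $|c|\le c_0$. Then
$$
(Au,u)\ \le\ -\frac{a_0}2\int_0^\ell u_\xi^2\,d\xi\,+\,\Bigl(\frac{b_0^2}{2a_0}+c_0\Bigr)|u|^2 .
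$$
So (\ref{eq.energy}) holds with $\lambda_k=a_0\pi^2k^2/(2\ell^2)$ and $\tr L^{-1}=\ell^2/(3a_0)$. Hence {\em every stable regime of this kind has a critical length}.

For pure diffusion, $b=c=0$, we get $T_{cut}\le C\ell^2/(3a_0)$, however large or rough the switched coefficients~$a$ are. The order is correct: by~(\ref{eq.two}), the single mode $a\equiv a_0$ has $T_{cut}\ge(1/6-1/\pi^2)\,\ell^2/a_0$.

Since $\lambda_k=\lambda_1k^2$, in Corollary~\ref{c.cheb} we have $T(\beta)\le\pi\kappa/(2\sqrt{\lambda_1\beta})$ and $\prod(1+\beta/\lambda_k)\le e^{\pi\sqrt{\beta/\lambda_1}}$. For every stable regime of this example and every $\tau>0$, this gives
$$
G_u\ \subset\ \exp\Bigl(\frac{\pi^2\kappa^2}{2\lambda_1\tau}\Bigr)\,G_u(\tau).
$$
Thus the worst value of an output over an arbitrarily short initial time interval controls its worst value over all time.

\medskip
\noindent\textbf{Example 2. Several space variables.} Let $A$ be the Dirichlet Laplacian in the cube $(0,\pi)^d$, $d\ge2$. Every prime $p\equiv1\pmod4$ is a sum of two positive squares, so $-(p+d-2)$ is an eigenvalue. The sum of the reciprocals of these primes diverges. By Theorem~\ref{th.self}, {\em the heat equation in a square or a cube has no critical length}. For any $0<m<M<\infty$ it is part of a system of two stable modes that is stable with intervals in $[m,M]$ and unstable without the upper bound.

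The same holds in every bounded domain in $\mathbb R^d$, $d\ge2$, whose Dirichlet eigenvalues have bounded multiplicities, since these eigenvalues grow like $k^{2/d}$. In contrast, if $L$ is the square of the Dirichlet Laplacian of a bounded domain, then $\lambda_k$ grows like $k^{4/d}$, and Theorem~\ref{th.main} applies for $d\le3$.

\medskip
\noindent\textbf{Example 3. One matrix.} Let $z_1,\ldots,z_n$ be the roots of the minimal polynomial of a Hurwitz matrix~$A$, with multiplicities. Then the critical length of~\cite{PK} satisfies
$$
T_{cut}(A)\ \le\ C\sum_{k=1}^n\frac1{|{\rm Re}\,z_k|}.
$$
Indeed, restrict $A$ to the cyclic subspace of a given vector. The characteristic polynomial of the restriction divides the minimal polynomial of~$A$. Take a real Jordan basis, scaled so that the nilpotent part is small, and declare it orthonormal. Then (\ref{eq.energy}) holds with $\omega=0$ and a diagonal $L$ whose entries are the corresponding numbers $\frac34|{\rm Re}\,z_k|$. It remains to note that $\frac43\ln2<1$.

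If the roots are real and $|z_1|$ is the smallest modulus, then also $T_{cut}(A)\ge\sum_{k\ge2}1/|z_k|$, because the function of Lemma~\ref{l.mode} with $\nu_k=|z_k|$ has the form $(e^{tA}u,v)$.

\medskip
\noindent\textbf{Example 4. Switched Markov chains.} Let $P_0$ be the rate matrix of an irreducible reversible chain on a finite set, with stationary distribution~$\pi$ and nonzero eigenvalues $-\lambda_k$. Consider any family of rate matrices~$P$, reversible or not, that preserve~$\pi$ and satisfy $(Pf,f)\le(P_0f,f)$ for all $f\in L^2(\pi)$.

The difference of two densities with respect to $\pi$ evolves under the adjoint operators in the space $H$ of functions with mean zero. These operators satisfy~(\ref{eq.energy}) with $L=-P_0|_H$ and $\omega=0$, and the norm of $L^1(\pi)$ does not increase along trajectories. By Corollary~\ref{c.peak}, {\em under every switching law the total variation distance between any two distributions is at least halved in time $C\sum1/\lambda_k$}. For the single chain~$P_0$ this is the known bound of the mixing time by the average hitting time \cite[Chapter~4]{AF}. Theorem~\ref{th.main} shows that it persists without reversibility and under arbitrary switching.

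\end{document}
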